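# Tight Bounds on the Number of Simulations for Model-Free Stabilization of Single-Input Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Policy gradient methods can stabilize an unknown continuous-time linear system using only simulated linear quadratic regulator (LQR) costs. The available guarantee grows with the number $n$ of states, the norm of the state matrix $A$, and the optimal cost $J^\star$. We determine how many simulations this task requires for single-input systems with identity weights, when each simulation reveals the running cost exactly and $\|A\|$ is unrestricted. If $B$ is the input matrix and $\|B\|J^\star\le\gamma$, the worst-case number is $\Theta(\min\{n,\gamma^{4/3}\})$. The lower bound covers all adaptive randomized algorithms, and the matching algorithm uses exact arithmetic and unrestricted computation. Two further results hold for $n\ge\gamma$. Above the threshold, the smallest squared gain norm that $T$ simulations can guarantee is $\Theta(\gamma^2(1+n/T))$. Moreover, any method that ends with a cost of at most $2J^\star$, as the method of Ozaslan, Mohammadi, and Jovanović does, needs $\Omega(\min\{n,\gamma^2\})$ simulations.**

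***Index Terms*—Linear quadratic regulator, lower bounds, model-free control, sample complexity, static output feedback.**

## I. Introduction

Model-free policy search tunes a feedback gain by simulating the closed loop and recording its cost. For the LQR problem, gradient and random search methods converge to the optimal gain when they start from a stabilizing one [1], [2]. In discrete time, such a starting point can be obtained by gradually removing a discount from the cost [3]–[5].

Ozaslan, Mohammadi, and Jovanović [6] developed this approach in continuous time. They weight the running cost by $\mathrm e^{-2\alpha t}$, decrease $\alpha$ from $\alpha_0$ to zero, and use policy gradient updates to bring the cost below $2J^\star$ after each decrease. With identity weights, their bound on the number of relaxations is of order

$$\alpha_0J^\star\Big(\sqrt n+(\|A\|+\|B\|+\alpha_0)^2(J^\star)^2\Big),$$

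and their cost estimate uses order $n^2$ simulations or more per relaxation. This leaves open which of these dependences belong to the problem and which belong to the method.

In this letter, we answer this question for single-input systems with identity weights, exactly observed running costs, and unrestricted $\|A\|$. Over all plants with $\|B\|J^\star\le\gamma$, order $\min\{n,\gamma^{4/3}\}$ simulations are necessary and sufficient. Thus, $n$ and $\|A\|$ can both be removed from the simulation count, but the exponent of $J^\star$ cannot then be reduced below $4/3$. For $n\ge\gamma$, we also determine the gain that must be accepted in exchange for using few simulations, and we show that meeting the cost threshold of [6] requires order $\min\{n,\gamma^2\}$ simulations. Our matching algorithm serves to show that the first two lower bounds are tight. We do not claim that it is computationally efficient or robust to noise.

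The closest upper bounds concern discrete-time systems. The sample complexity in [5] is quadratic in $n$. It can be reduced by learning the unstable subspace from state measurements [7], [8], and [9] obtains a bound independent of $n$ from input-output data under additional system-theoretic assumptions. The lower bounds in [10], [11] address regret and noisy identification along a measured state trajectory. In zeroth-order optimization, spectral quantities are known to be able to replace the dimension [12]. To the best of our knowledge, no tight bound in terms of the optimal cost was available for stabilization from simulated costs.

Our proofs reduce model-free search to static output feedback with Gaussian sensors. The reduction adapts the random rotation argument of oracle complexity [13]. To intersect a random subspace with a set of good gains, we use Gordon's escape theorem [14], as [15] does for loss sublevel sets, together with the polar-cone estimate of [16]. The new ingredients are the worst-case plants, a matching estimate based on the length of the closed-loop frequency response, and a stability test built from running costs.

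Section II specifies the simulation model, and Section III describes the matching algorithm. Section IV states the bounds and derives them from five lemmas. Section V constructs the worst-case plants, and Section VI concludes. The lemmas are proved in the appendices.

*Notation:* The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Gains are row vectors. The transpose $(\cdot)^T$ involves no conjugation, and $(\cdot)^*$ is the conjugate transpose. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A Gaussian matrix or vector has independent standard normal entries.

## II. Problem Formulation

Consider the plant

$$\dot x=Ax+Bu,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R, \tag{1}$$

and let $\mathcal S$ be the set of gains $K$ for which $A-BK$ is Hurwitz. Under $u=-Kx$ and $x(0)=x_0$, the running cost and the relaxed cost are

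$$\ell(t):=\|x(t)\|^2+u(t)^2,\qquad J^\tau_{\alpha,x_0}(K):=\int_0^\tau \mathrm e^{-2\alpha t}\ell(t)\,\mathrm dt. \tag{2}$$

Let $J_\alpha(K):=\mathbb E\,J^\infty_{\alpha,x_0}(K)$, where $\mathbb E[x_0x_0^T]=I$. We write $J:=J_0$ and $J^\star:=\min_KJ(K)$. Note that $J(K)=\infty$ for $K\notin\mathcal S$.

Dividing $A$ and $B$ by a positive number leaves $\mathcal S$ unchanged and multiplies $J$ by that number. A bound $\|B\|J^\star\le\gamma$ therefore corresponds, after a change of time unit, to the class

$$\mathcal P(n,\gamma):=\{(A,B)\mid \|B\|\le1,\ J^\star\le\gamma\}.$$

Since $\alpha$ only reweights the trajectory, one simulation supplies $J^\tau_{\alpha,x_0}(K)$ for every $\alpha$. By uniqueness of the Laplace transform, these values determine $\ell$ on $[0,\tau]$. This motivates the following model.

*Definition 1:* An algorithm with $T\ge1$ simulations successively chooses $T$ triples $(K,x_0,\tau)$ and observes the corresponding functions $\ell$ on $[0,\tau]$. It then returns a gain $\hat K$. Every choice is a measurable function of the earlier observations and a random seed. The algorithm knows $n$ and $\gamma$.

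The method of [6] fits this model, with either one-point or two-point gradient estimates. As in that method, the state trajectory is not recorded. The simulated gains need not be stabilizing, and their size is not restricted.

Throughout, $H\in\mathbb R^{r\times n}$ is a Gaussian matrix and

$$\mathcal V_r:=\{vH\mid v\in\mathbb R^{1\times r}\}$$

is the set of gains available to static feedback from the output $Hx$. It is a uniformly distributed subspace of dimension $\min\{r,n\}$.

## III. Algorithm

The algorithm draws $H$ and uses $r+2$ simulations to find all stabilizing gains in $\mathcal V_r$.

A running cost is a finite sum of polynomials multiplied by distinct exponentials, and its values on any interval determine this representation. Let $Z(\ell)$ be the finite set of $\mu\in\mathbb C$ for which $\mathrm e^{2\mu t}$ occurs in $\ell$. Each element of $Z(\ell)$ is an average of two closed-loop eigenvalues. We use these sets to list candidates for the closed-loop characteristic polynomials.

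For a single input, the characteristic polynomial is affine in the gain. If $p_1,\dots,p_r$ are candidates for the rows of $H$, and $p_0$ is a candidate for the negative of its first row, the resulting candidate for $vH$ is

$$p_v:=\bar p+\sum_{j=1}^rv_j(p_j-\bar p),\qquad \bar p:=(p_0+p_1)/2. \tag{3}$$

**Algorithm 1** Stabilization in a Random Subspace

**Input:** Number of simulations $T\ge3$ and simulation time $\tau>0$.

1. Set $r=T-2$. Draw independent Gaussian $H\in\mathbb R^{r\times n}$ and $w\in\mathbb R^{1\times r}$. Let $K_1,\dots,K_r$ be the rows of $H$, and set $K_0=-K_1$ and $K_{r+1}=wH$.
2. Simulate each $K_j$ from an independent initial state that is uniform on the sphere of radius $\sqrt n$. Let $Z_j$ be the resulting set $Z(\ell)$.
3. List all tuples $(p_0,\dots,p_r)$ of real monic polynomials of a common degree such that the roots of $p_j$ are simple and belong to $Z_j$. This list is finite.
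4. Discard every tuple for which $p_w$ has a root outside $Z_{r+1}$.
5. Let $\mathcal F$ be the set of $v$ for which $p_v$ is Hurwitz for every remaining tuple.

**Output:** A gain $vH$ with $v\in\mathcal F$ and $\|vH\|<1+\inf_{v'\in\mathcal F}\|v'H\|$, or zero if $\mathcal F$ is empty.

The set $\mathcal F$ is open, so the output can be selected measurably from an enumeration of the rational vectors.

## IV. Theoretical Results

### A. Main Results

We begin with the lower bounds.

*Theorem 1:* There are absolute constants $c,C>0$ with the following property. Let $n,\gamma\ge C$, and fix an algorithm with $T$ simulations. For each statement below, there is a plant in $\mathcal P(n,\gamma)$ with $J_1(0)\le\gamma$ on which that statement holds with probability at least $3/4$.

(i) If $T\le c\min\{n,\gamma^{4/3}\}$, then $\hat K\notin\mathcal S$.

(ii) If $n\ge\gamma$, then $\hat K\notin\mathcal S$ or $\|\hat K\|^2\ge c\,\gamma^2(1+n/T)$.

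(iii) If $n\ge\gamma$ and $T\le cn$, then $J(\hat K)\ge c\,\gamma^3/T$.

*Proof:* See Section IV-C. ∎

The next result matches (i) and (ii) up to constant factors.

*Theorem 2:* There are absolute constants $c,C>0$ with the following property. Let $\gamma\ge1$ and $T\ge C\min\{n,\gamma^{4/3}\}$. For every plant in $\mathcal P(n,\gamma)$, with probability at least $1-2\mathrm e^{-cT}$, Algorithm 1 returns $\hat K\in\mathcal S$ with

$$\|\hat K\|^2\le C\gamma^2(1+n/T).$$

*Proof:* See Section IV-C. ∎

*Remark 1:* The condition $J_1(0)\le\gamma$ shows that the difficulty in Theorem 1 does not come from initialization: the zero gain has an acceptable cost at $\alpha_0=1$. The method of [6] terminates with $J(\hat K)\le2J^\star\le2\gamma$. For $n\ge\gamma$, part (iii) shows that achieving this with probability above $1/4$ on every plant requires order $\min\{n,\gamma^2\}$ simulations. Hence, when $n\gg\gamma^{4/3}$, no choice of decrements, step sizes, or gradient estimator makes a method with this exit condition optimal for stabilization.

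*Remark 2:* The regime $n\gg\gamma^{4/3}$ is specific to continuous time, because identity weights give $J^\star\ge n$ in discrete time. In continuous time, fast stable modes contribute little to the cost. For example, the modal truncations $A=\mathrm{diag}(2-k^2)_{k=1}^n$ of an unstable reaction-diffusion equation, with the first mode actuated, have $J^\star$ bounded uniformly in $n$.

### B. Technical Lemmas

The first lemma shows that an adaptive algorithm cannot leave a random subspace whose dimension is proportional to its number of simulations.

*Lemma 1:* Fix $(A,B)$ and let $U$ be a uniformly distributed orthogonal matrix. Run an algorithm with $T$ simulations on $(U^TAU,U^TB)$. Then $\hat KU^T$ belongs to a random subspace that has the same distribution as $\mathcal V_{2T+1}$.

*Proof:* See Appendix A. ∎

The next two lemmas describe plants for which such a subspace is inadequate.

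*Lemma 2:* Let $n,\gamma\ge C$ and $1\le r\le c\min\{n,\gamma^{4/3}\}$. There is a plant in $\mathcal P(n,\gamma)$ with $J_1(0)\le\gamma$ such that $\mathcal V_r\cap\mathcal S=\emptyset$ with probability at least $3/4$.

*Proof:* See Appendix B. ∎

*Lemma 3:* Let $n\ge\gamma\ge C$ and $r\ge1$. There is a plant in $\mathcal P(n,\gamma)$ with $J_1(0)\le\gamma$ such that, with probability at least $3/4$, every $K\in\mathcal V_r\cap\mathcal S$ satisfies $\|K\|^2\ge c\gamma^2(1+n/r)$ and, if $r\le n/100$, also $J(K)\ge c\gamma^3/r$.

*Proof:* See Appendix C. ∎

No plant in the class is substantially worse than these.

*Lemma 4:* Let $\gamma\ge1$ and $r\ge C\gamma^{4/3}$. For every plant in $\mathcal P(n,\gamma)$, with probability at least $1-2\mathrm e^{-cr}$, there is $K\in\mathcal V_r\cap\mathcal S$ with

$$\|K\|^2\le C\gamma^2(1+n/r),\qquad J(K)\le J^\star+C\gamma^3/r.$$

*Proof:* See Appendix D. ∎

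Lemmas 2 and 4 also show that the worst-case number of Gaussian sensors needed for static output-feedback stabilization over $\mathcal P(n,\gamma)$ is $\Theta(\min\{n,\gamma^{4/3}\})$. The last lemma verifies the stability test in Algorithm 1.

*Lemma 5:* For every stabilizable plant (1), almost surely, $\mathcal F=\{v\mid vH\in\mathcal S\}$.

*Proof:* See Appendix E. ∎

### C. Proofs of Theorems 1 and 2

For Theorem 1, set $r=2T+1\le3T$. Take $(A,B)$ from Lemma 2 for part (i), and from Lemma 3 for parts (ii) and (iii). Every rotated plant $(U^TAU,U^TB)$ belongs to $\mathcal P(n,\gamma)$ and satisfies $J_1(0)\le\gamma$. The gain $\hat K$ has the same norm, cost, and stability properties on the rotated plant as $\hat KU^T$ has on $(A,B)$. By Lemma 1, each conclusion holds with probability at least $3/4$ over $U$ and the seed. It therefore holds with at least this probability for some fixed $U$.

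For Theorem 2, set $r=T-2\ge T/2$. The optimal gain is $K^\star=B^TP^\star$, where the Riccati solution $P^\star\succ0$ has trace $J^\star$. Thus,

$$\|K^\star\|\le\gamma. \tag{4}$$

If $r\ge n$, then $K^\star\in\mathcal V_r$ almost surely. Otherwise, for a sufficiently large $C$, the hypothesis on $T$ implies that Lemma 4 applies. In both cases, $\mathcal V_r$ contains a stabilizing gain of the required size with the stated probability. By Lemma 5, Algorithm 1 returns a stabilizing gain whose norm is larger by at most one. ∎

## V. Worst-Case Examples

The exponent $4/3$ comes from a conflict between unstable and stable modes. In our construction, the unstable modes require a gain of order $\gamma$ in one direction. A gain in $\mathcal V_r$ that meets this requirement has entries of order $\gamma/\sqrt r$, of both signs, on the other modes. A cost budget of $\gamma$ also pays for order $r$ stable oscillators, each of which is destabilized by a negative gain of order $r/\gamma$. These two scales meet at $r=\gamma^{4/3}$.

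For an integer $d\ge1$, let

$$f_d:=(1,0,1,0,\dots,1,0)^T\in\mathbb R^{2d},\qquad W_d:=I-(1-d^{-1/2})f_df_d^T/d.$$

The matrix $W_d$ divides $f_d$ by $\sqrt d$ and fixes its orthogonal complement. Hence,

$$\|W_d\|\le1,\qquad\|W_df_d\|=1,\qquad\|W_d^{-1}\|_F^2\le3d. \tag{5}$$

Let $\Sigma_{a:b}$ be block diagonal with blocks $\begin{bmatrix}0&k\\-k&0\end{bmatrix}$ for $k=a,\dots,b$. Both examples contain the unstable subsystem

$$A_1:=W_d\big(\tfrac12I+\omega\Sigma_{1:d}\big)W_d^{-1},\qquad B_1:=W_df_d. \tag{6}$$

As in classical averaging, a large frequency $\omega$ decouples the oscillators. It is chosen after all other parameters.

*Lemma 6:* For each $d$ and all sufficiently large $\omega$, system (6) satisfies $J_1(0)\le3d$, and each of its stabilizing gains satisfies $KB_1>d$. Moreover, some stabilizing gain achieves

$$\mathbb E\int_0^\infty\|x\|^2\,\mathrm dt\le6d,\qquad\mathbb E\int_0^\infty u^2\,\mathrm dt\le14d.$$

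*Proof:* See Appendix F. ∎

*Example 1:* Set

$$d:=\big\lfloor\min\{\gamma/162,(n/5)^{3/4}\}\big\rfloor,\qquad M:=\lfloor d^{4/3}\rfloor,\qquad\nu:=d^{1/3}.$$

For $n,\gamma\ge C$, we have $d\ge1$, $M\ge c\min\{n,\gamma^{4/3}\}$, and $n_3:=n-2d-2M\ge M$. The stable oscillators are

$$A_2:=W_M(-\nu I+\omega\Sigma_{d+1:d+M})W_M^{-1},\qquad B_2:=W_Mf_M.$$

By (5), their expected free-response energy is at most $3M/(2\nu)\le3d/2$. For large $\omega$ and all real $\theta$,

$$\|(\mathrm i\theta I-A_2)^{-1}B_2\|^2\le\sum_{k=d+1}^{d+M}\sum_\pm\frac{1/2}{\nu^2+(\theta\pm k\omega)^2}\le\frac1{2\nu^2}+\frac{4M}{\omega^2}\le1.$$

A third subsystem excludes gains that are large enough to couple the oscillators. Let $D$ be the companion matrix of $(s+1)^{n_3}$ and let $B_3$ be the last coordinate vector, so that

$$(sI-D)^{-1}B_3=(1,s,\dots,s^{n_3-1})^T/(s+1)^{n_3}. \tag{7}$$

Set $A_3:=\kappa D$. The expected free-response energy and the $\mathcal H_\infty$ norm of $(A_3,B_3)$ are proportional to $1/\kappa$. We fix $\kappa>0$ so that both are at most one.

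Let $A:=\mathrm{diag}(A_1,A_2,A_3)$ and $B:=(B_1^T,B_2^T,B_3^T)^T$. Apply the gain of Lemma 6 to the first subsystem only. Splitting the other two responses into free and forced parts gives

$$J^\star\le20d+2(3d/2+14d)+2(1+14d)\le81d.$$

Also, $J_1(0)\le3d+3d/2+1$ and $\|B\|=\sqrt3$. Therefore, the plant $(A/2,B/2)$ belongs to $\mathcal P(n,\gamma)$ and satisfies $J_1(0)\le\gamma$. It has the same stabilizing gains as $(A,B)$.

*Example 2:* For $n\ge\gamma\ge21$, set $d:=\lfloor\gamma/21\rfloor$ and $L:=n/d$, and take $\omega\ge d^{3/2}\sqrt n$ large enough for Lemma 6. Let

$$A:=\mathrm{diag}(A_1,-LI_{n-2d}),\qquad B:=(B_1^T,0)^T.$$

The added states have expected energy at most $d/2$. Thus, $J^\star\le21d\le\gamma$, $J_1(0)\le\gamma$, and $\|B\|=1$.

## VI. Concluding Remarks

For single-input plants with identity weights and $\|B\|J^\star\le\gamma$, stabilization from exact running costs takes $\Theta(\min\{n,\gamma^{4/3}\})$ simulations in the worst case. For $n\ge\gamma$, using fewer simulations than states forces a large gain, and we have determined this trade-off up to constants. We have not shown that an algorithm attains the cost bound in Theorem 1(iii), although Lemma 4 shows that the subspace argument cannot improve it. Other open questions are the optimal dependence on the number of inputs, the effect of a prescribed bound on $\|A\|$, and whether the exponent $4/3$ is attainable from one scalar cost value per simulation.

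## Appendix A: Proof of Lemma 1

The claim is immediate if $r:=2T+1\ge n$. Otherwise, condition on the seed. Let $z_{2t-1}$ be the transposed gain and $z_{2t}$ the initial state of simulation $t$, and let $z_r:=\hat K^T$. Gram–Schmidt orthogonalization gives orthonormal vectors $q_1,\dots,q_r$ with $z_j\in\mathrm{span}(q_1,\dots,q_j)$. When $z_j$ adds no new direction, we choose $q_j$ by a fixed measurable rule.

The running cost of $(K,x_0)$ on the rotated plant equals that of $(KU^T,Ux_0)$ on $(A,B)$. Observation $t$ therefore depends on $U$ only through $Uz_{2t-1}$ and $Uz_{2t}$. By induction, $q_j$ is a function of $Uq_1,\dots,Uq_{j-1}$.

We claim that, given these $j-1$ images, $U$ restricts to a uniformly distributed isometry from $\{q_1,\dots,q_{j-1}\}^\perp$ onto $\{Uq_1,\dots,Uq_{j-1}\}^\perp$. This holds for $j=1$. If it holds for $j$, then $q_j$ is conditionally fixed, so $Uq_j$ is uniform on the unit sphere of the latter space. Conditioning also on $Uq_j$ leaves the isometry uniform on the remaining complement, which proves the claim for $j+1$.

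Thus, $(Uq_1,\dots,Uq_r)$ is a uniformly distributed orthonormal frame. Its span contains $U\hat K^T$. ∎

## Appendix B: Proof of Lemma 2

We use the pair $(A,B)$ of Example 1 and assume $r\le c_0M$ for a small absolute constant $c_0<1/400$. Partition $H=[\,H_1\ H_2\ H_3\,]$ according to the subsystems. The vector $g_0:=H_1B_1$ is Gaussian. Let $g_1,\dots,g_M$ be the odd-numbered columns of $H_2$, and let $\bar g$ be their mean. Consider the event $\mathcal E$ on which

(a) $\|g_0\|\le5\sqrt r$ and $\|\bar g\|\le1/2$;

(b) for every $v$, we have $\min_{1\le k\le M}vg_k\le-\|v\|$;

(c) for every $v\ne0$, the vector $vH_3$ has entries of both signs.

This event does not depend on $\omega$. By Markov's inequality, (a) fails with probability at most $1/25+4r/M$.

For $M$ i.i.d. samples and a class of sets of VC dimension $h$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{h/M}$ [17, Th. 8.3.23]. Half-spaces in $\mathbb R^r$ have VC dimension $r+1$, and $\{g\mid vg\le-1\}$ has Gaussian probability above $0.15$ when $\|v\|=1$. Hence, (b) fails with probability at most $C\sqrt{r/M}$. The same argument for the $n_3\ge M$ columns of $H_3$, applied to $\pm v$, handles (c). For small $c_0$, we obtain $\mathbb P(\mathcal E)\ge0.9$.

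Fix $H\in\mathcal E$. We show that $\mathcal V_r\cap\mathcal S=\emptyset$ for all sufficiently large $\omega$. Suppose instead that gains $v_jH$ are stabilizing along a sequence $\omega_j\to\infty$. After passing to a subsequence, one of two cases occurs.

*Case 1: $\|v_j\|\to\infty$ and $v_j/\|v_j\|\to v$.* For the plant with frequency $\omega_j$, let

$$F_j(s):=1+v_jH(sI-A)^{-1}B=\frac{\det(sI-A+Bv_jH)}{\det(sI-A)}.$$

On each compact subset of the open right half-plane, $F_j$ is analytic and has no zeros for large $j$. On the same set, the resolvents of $A_1$ and $A_2$ tend to zero uniformly. By (7),

$$\frac{F_j(s)}{\|v_j\|}\longrightarrow vH_3(sI-A_3)^{-1}B_3=\frac{p(s/\kappa)}{\kappa(1+s/\kappa)^{n_3}},$$

where $p$ has coefficient vector $vH_3$. A nonzero real polynomial without roots in the open right half-plane is a constant times a product of factors with nonnegative coefficients. By (c), $p$ is therefore nonzero and has a root in that half-plane. This contradicts Hurwitz's theorem on limits of zero-free analytic functions.

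*Case 2: $v_j\to v$.* Let $W:=\mathrm{diag}(W_d,W_M,I)$. In the coordinates $W^{-1}x$, the closed-loop matrix is $\omega_j\Sigma+E_j$, where

$$\Sigma:=\mathrm{diag}(\Sigma_{1:d+M},0),\qquad E_j:=\mathrm{diag}(\tfrac12I,-\nu I,A_3)-W^{-1}B\,v_jHW.$$

For $1\le k\le d+M$, the skew-symmetric matrix $\Sigma$ has the simple eigenvalue $\mathrm ik$ with unit eigenvector $\xi_k:=(e_{2k-1}+\mathrm ie_{2k})/\sqrt2$. Since $E_j$ is bounded, first-order perturbation gives a closed-loop eigenvalue

$$\mathrm ik\omega_j+\xi_k^*E_j\xi_k+O(1/\omega_j).$$

Its real part is negative, and $\xi_k^*W^{-1}B=1/\sqrt2$. Passing to the limit yields

$$vHWe_{2k-1}\ge\begin{cases}1,&k\le d,\\-2\nu,&d<k\le d+M.\end{cases} \tag{8}$$

Summing the first $d$ inequalities and using (a), we obtain

$$d\le vH_1W_df_d=vg_0\le5\sqrt r\,\|v\|.$$

The remaining inequalities in (8) read

$$vg_k-(1-M^{-1/2})\,v\bar g\ge-2\nu,\qquad k=1,\dots,M.$$

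By (a) and (b), one of the left-hand sides is at most $-\|v\|/2$, so $\|v\|\le4\nu$. It follows that $d\le20d^{1/3}\sqrt r$. This gives $r\ge d^{4/3}/400\ge M/400$, a contradiction.

By Fatou's lemma, the lower limit of $\mathbb P(\mathcal V_r\cap\mathcal S=\emptyset)$ along integer $\omega\to\infty$ is at least $0.9$. For a sufficiently large fixed $\omega$, the plant $(A/2,B/2)$ has all the stated properties. ∎

## Appendix C: Proof of Lemma 3

We use Example 2. Let $\Pi$ be the orthogonal projector onto the row space of $H$. Since $\mathbb E\|\Pi B\|^2\le r/n$, we have $\|\Pi B\|^2\le8r/n$ with probability at least $7/8$. The closed-loop matrix is block triangular, so Lemma 6 gives $d<KB=K\Pi B$ for every $K\in\mathcal V_r\cap\mathcal S$. Consequently,

$$\|K\|^2\ge d^2\max\{1,n/(8r)\}, \tag{9}$$

which proves the first claim.

Now let $r\le n/100$, and partition $H=[\,H_1\ H_2\,]$ and $K=[\,K_1\ K_2\,]$ after the first $2d\le n/10$ columns. By the Gaussian singular value bounds [18, Th. II.13], each of the inequalities

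$$\|H_1\|\le\sqrt{2d}+\sqrt r+t,\qquad\sigma_{\min}(H_2)\ge\sqrt{n-2d}-\sqrt r-t$$

fails with probability at most $\mathrm e^{-t^2/2}$. Take $t=\sqrt n/10$ and $n\ge600$. With probability at least $7/8$, we then have $\|K_1\|\le\|K_2\|$ for all $K\in\mathcal V_r$. Together with (9), this gives $\|K_2\|\ge\eta:=d\sqrt{n/(16r)}$ for all stabilizing $K\in\mathcal V_r$.

For the unit initial state $x_0=(0,K_2)^T/\|K_2\|$, the Laplace transform of the input is

$$\hat u(s)=-\frac{\|K_2\|}{(s+L)\big(1+K_1(sI-A_1)^{-1}B_1\big)}.$$

By (5) and (6), $\|(LI-A_1)^{-1}B_1\|\le\sqrt d/\omega$. The cost $J(K)$ is at least the cost of any unit initial state, so the Cauchy–Schwarz inequality gives

$$J(K)\ge\int_0^\infty u^2\,\mathrm dt\ge2L\,\hat u(L)^2\ge\frac1{2L}\left(\frac{\|K_2\|}{1+\|K_2\|\sqrt d/\omega}\right)^2.$$

The last expression increases with $\|K_2\|$, and $\eta\sqrt d/\omega\le1$. Hence, $J(K)\ge\eta^2/(8L)=d^3/(128r)$. ∎

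## Appendix D: Proof of Lemma 4

We use three published facts about a Gaussian vector $g$.

* The probability of an intersection of closed convex sets that are symmetric about the origin is at least the product of their probabilities [19].
* A 1-Lipschitz function $\varphi$ satisfies $\mathbb P(\varphi(g)\le\mathbb E\varphi(g)-t)\le\mathrm e^{-t^2/2}$ for $t\ge0$ [20, Th. 5.6].
* There is an absolute constant $C_0$ such that, if a subset $\mathcal Z$ of the unit sphere satisfies $r\ge C_0(\mathbb E\sup_{z\in\mathcal Z}\langle g,z\rangle)^2$, then $\mathcal Z\cap\ker H=\emptyset$ with probability at least $1-2\mathrm e^{-cr}$ [14], [17, Th. 9.4.7].

Set $N:=\lfloor r/(25C_0)\rfloor$ and $\sigma:=\gamma/\sqrt N$. For a sufficiently large $C$ in the lemma, $N\ge9\gamma^{4/3}$ and $N\ge cr$. Define

$$\Phi(s):=(sI-A+BK^\star)^{-1},\qquad G(\theta):=\Phi(\mathrm i\theta)B.$$

We write $\|\cdot\|_2$ for the $\mathcal H_2$ norm. Since $\|\Phi\|_2^2$ is the state part of the optimal cost, it is at most $\gamma$.

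*A convex set of good gains.* Let $\mathcal U$ be the open convex set of gains $K=K^\star+\Delta$ with

$$\sup_\theta|\Delta G(\theta)|<\tfrac12,\qquad\|\Delta\|<3\sigma\sqrt n,\qquad\|\Delta\Phi\|_2<3\sigma\sqrt\gamma.$$

By the maximum principle, $1+\Delta\Phi B$ has no zero in the closed right half-plane, so $K\in\mathcal S$. Completion of squares gives

$$J(K)-J^\star=\|\Delta(sI-A+BK)^{-1}\|_2^2=\left\|\frac{\Delta\Phi}{1+\Delta\Phi B}\right\|_2^2\le\frac{36\gamma^3}N.$$

By (4), $\|K\|\le\gamma+3\gamma\sqrt{n/N}$. It remains to show that $\mathcal V_r$ meets $\mathcal U$.

*Length of the frequency response.* Since $G'(\theta)=-\mathrm i\Phi(\mathrm i\theta)^2B$,

$$\int_{\mathbb R}\|G'(\theta)\|\,\mathrm d\theta\le\int_{\mathbb R}\|\Phi(\mathrm i\theta)\|_F^2\,\mathrm d\theta\le2\pi\gamma.$$

Partition $\mathbb R$ into intervals $I_1,\dots,I_N$ on each of which $G$ has length at most $2\pi\gamma/N$, and choose $\theta_j\in I_j$. The real row vectors $y$ with $yG(\theta_j)=0$ for all $j$ form a subspace $\mathcal Y$ of codimension at most $2N$. For $y\in\mathcal Y$,

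$$\sup_{\theta\in I_j}|yG(\theta)|\le\rho_j(y):=\int_{I_j}|yG'(\theta)|\,\mathrm d\theta.$$

Let $\mathcal C$ be the set of $y\in\mathcal Y$ that satisfy

$$\rho_j(y)\le4\pi\gamma/N\ \text{ for all }j,\qquad\|y\|\le2\sqrt n,\qquad\|y\Phi\|_2\le2\sqrt\gamma.$$

Since $4\pi\gamma\sigma/N\le4\pi/27<1/2$, we have $K^\star+\sigma\mathcal C\subseteq\mathcal U$.

For a standard Gaussian vector on $\mathcal Y$, Markov's inequality shows that each of these $N+2$ symmetric convex constraints holds with probability at least $1/2$. By the first fact, $\mathcal C$ has probability at least $2^{-N-2}$. Apply the second fact to $\varphi=\mathrm{dist}(\cdot,\mathcal C)$ with $t=\mathbb E\varphi$. The expected distance to $\mathcal C$ within $\mathcal Y$ is then at most $\sqrt{2(N+2)\ln2}$. Including the component orthogonal to $\mathcal Y$, a Gaussian row vector $g\in\mathbb R^{1\times n}$ satisfies

$$\mathbb E\,\mathrm{dist}(g,\mathcal C)\le\sqrt{2N}+\sqrt{2(N+2)\ln2}\le4\sqrt N. \tag{10}$$

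*Intersection with the subspace.* Let $\mathcal Z$ be the set of unit vectors $z$ with $Kz\le0$ for all $K\in\mathcal U$. If $\mathcal V_r$ misses $\mathcal U$, a separating hyperplane gives a point of $\mathcal Z\cap\ker H$. We may therefore assume that $\mathcal Z$ is nonempty. For $z\in\mathcal Z$ and $y\in\mathcal C$, inequality (4) yields

$$gz\le(g-y-K^\star/\sigma)z\le\|g-y\|+\sqrt N.$$

By (10), $\mathbb E\sup_{z\in\mathcal Z}gz\le5\sqrt N$. Since $r\ge25C_0N$, the third fact completes the proof. ∎

## Appendix E: Proof of Lemma 5

Let $\chi_K$ be the characteristic polynomial of $A-BK$ restricted to the controllable subspace. By stabilizability, $K\in\mathcal S$ if and only if $\chi_K$ is Hurwitz. By single-input pole placement, $K\mapsto\chi_K$ is an affine map onto the real monic polynomials of the corresponding degree.

We first show that the true tuple $(\chi_{K_0},\dots,\chi_{K_r})$ is listed and retained. Define

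$$z(s):=(sI-A)^{-1}B,\qquad\phi(s):=1+z(s)^Tz(s).$$

The rational function $\phi$ tends to one at infinity, so it has finitely many zeros. For almost every $K$, the roots of $\chi_K$ are simple and avoid both these zeros and the eigenvalues of $A$.

For such a root $\mu$, we have $Kz(\mu)=-1$ and $(A-BK)z(\mu)=\mu z(\mu)$. In the expression

$$\ell(t)=x_0^T\mathrm e^{(A-BK)^Tt}(I+K^TK)\,\mathrm e^{(A-BK)t}x_0,$$

the coefficient of $t^0\mathrm e^{2\mu t}$ is a complex quadratic form in $x_0$. Its value at $x_0=z(\mu)$ is $\phi(\mu)\ne0$. The form is thus nonzero at almost every point of the real sphere, and $\mu\in Z(\ell)$ almost surely. Each of $K_0,\dots,K_{r+1}$ has a density, and (3) gives $p_v=\chi_{vH}$ for the true tuple. Hence, this tuple passes Steps 3 and 4 almost surely. In particular, $v\in\mathcal F$ implies $vH\in\mathcal S$.

For the converse, let $A_v:=A-BvH$, and let $\psi_v$ be the characteristic polynomial of $(A_v\otimes I+I\otimes A_v)/2$. Its roots are the averages of two eigenvalues of $A_v$. Condition on $H$ and on the list in Step 3, which are jointly independent of $w$.

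Consider a listed tuple of degree $k\ge1$; tuples of degree zero impose no constraint. Since $p_v$ is monic, the remainder of $(\psi_v)^k$ on division by $p_v$ has coefficients that are polynomials in $v$. If the tuple passes Step 4, every root of $p_w$ is a root of $\psi_w$, so this remainder vanishes at $v=w$. A nonzero polynomial vanishes at $w$ with probability zero, and the list is finite. Almost surely, the remainder therefore vanishes identically for every retained tuple.

It follows that, for every $v$, all roots of every retained $p_v$ are averages of eigenvalues of $A_v$. If $vH\in\mathcal S$, these averages have negative real parts, and $v\in\mathcal F$. ∎

## Appendix F: Proof of Lemma 6

Write $f:=f_d$, $\Sigma:=\Sigma_{1:d}$, and $y:=W_d^{-1}x$, so that

$$\dot y=(\tfrac12I+\omega\Sigma)y+fu.$$

By (5), $\|x\|\le\|y\|$ and $\mathbb E\|y(0)\|^2\le3d$. For $u=0$, we have $\|y(t)\|^2=\mathrm e^t\|y(0)\|^2$, which gives $J_1(0)\le3d$. A stabilizing gain makes $\mathrm{tr}(A_1-B_1K)=d-KB_1$ negative, which proves the second claim.

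The eigenvalues of $\Sigma$ are distinct, and each unit eigenvector $\xi$ satisfies $|f^T\xi|^2=1/2$. Thus, $ff^T-I/2$ has zero diagonal in the eigenbasis of $\Sigma$, and the equation

$$\Sigma^TY+Y\Sigma=ff^T-I/2$$

has a solution. Taking its real symmetric part, we may assume that $Y$ is real and symmetric.

Apply $u=-3f^Ty$, and set $A_c:=I/2+\omega\Sigma-3ff^T$ and $V:=I+6Y/\omega$. Then

$$A_c^TV+VA_c=I-6ff^T+6(ff^T-I/2)+O(1/\omega)=-2I+O(1/\omega).$$

For large $\omega$, we have $0\prec V\preceq2I$ and $A_c^TV+VA_c\preceq-I$. Hence, $A_c$ is Hurwitz and $\int_0^\infty\|y\|^2\,\mathrm dt\le2\|y(0)\|^2$. Integrating the identity

$$\frac{\mathrm d}{\mathrm dt}\|y\|^2=\|y\|^2-\tfrac23u^2$$

gives $\int_0^\infty u^2\,\mathrm dt\le\frac92\|y(0)\|^2$. Taking expectations proves both energy bounds. ∎

## References

[1] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. Int. Conf. Mach. Learn.*, 2018, pp. 1467–1476.

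[2] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear–quadratic regulator problem," *IEEE Trans. Autom. Control*, vol. 67, no. 5, pp. 2435–2450, 2022.

[3] A. Lamperski, "Computing stabilizing linear controllers via policy iteration," in *Proc. IEEE Conf. Decis. Control*, 2020, pp. 1902–1907.

[4] J. C. Perdomo, J. Umenberger, and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021, pp. 29274–29286.

[5] F. Zhao, X. Fu, and K. You, "Convergence and sample complexity of policy gradient methods for stabilizing linear systems," *arXiv:2205.14335*.

[6] I. K. Ozaslan, H. Mohammadi, and M. R. Jovanović, "Computing stabilizing feedback gains via a model-free policy gradient method," *IEEE Control Syst. Lett.*, 2022, doi: 10.1109/LCSYS.2022.3188180.

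[7] Y. Hu, A. Wierman, and G. Qu, "On the sample complexity of stabilizing LTI systems on a single trajectory," in *Proc. Adv. Neural Inf. Process. Syst.*, 2022.

[8] L. F. Toso, L. Ye, and J. Anderson, "Learning stabilizing policies via an unstable subspace representation," 2025, *arXiv:2505.01348*.

[9] Z. Zhang, Y. Nakahira, and G. Qu, "Stabilizing linear systems under partial observability: Sample complexity and fundamental limits," 2025, *arXiv:2503.16756*.

[10] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. Conf. Learn. Theory*, 2021.

[11] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Proc. Conf. Learn. Theory*, 2022.

[12] P. Yue, L. Yang, C. Fang, and Z. Lin, "Zeroth-order optimization with weak dimension dependency," 2023, *arXiv:2307.05753*.

[13] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. Adv. Neural Inf. Process. Syst.*, 2016.

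[14] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*. Berlin, Germany: Springer, 1988, pp. 84–106.

[15] B. W. Larsen, S. Fort, N. Becker, and S. Ganguli, "How many degrees of freedom do we need to train deep networks: A loss landscape perspective," in *Proc. Int. Conf. Learn. Represent.*, 2022.

[16] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, no. 6, pp. 805–849, 2012.

[17] R. Vershynin, *High-Dimensional Probability: An Introduction With Applications in Data Science*. Cambridge, U.K.: Cambridge Univ. Press, 2018.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam, The Netherlands: North-Holland, 2001, pp. 317–366.

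[19] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, no. 2, pp. 139–145, 2014.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford, U.K.: Oxford Univ. Press, 2013.
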